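# On the Identifiability of Block Models from Small Subgraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Matching subgraph densities is a standard way to fit and compare stochastic block models. It is sound only if the matched densities determine the model, and we ask how large the subgraphs must be for this to hold. We treat all models with $q$ blocks, with unknown block sizes and no genericity assumption, and allow the competing model to be any graphon.

We prove that subgraphs with $72q^2$ edges always suffice, and that $q^2/4-4$ edges can be necessary. The optimal degree of the method of moments is therefore $\Theta(q^2)$, whereas earlier results give $O(q^4)$.

We then count nodes, where the known bound is $4q^2-q$. Subgraphs with $O(q^{5/4}\sqrt{\log q})$ nodes determine the connectivity matrix of every model, and the whole model if its blocks have equal sizes. For arbitrary block sizes we obtain $O(q^{3/2}\log q)$.

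## 1. Introduction

A stochastic block model generates a graph by assigning each node to a hidden block, and then joining each pair of nodes with a probability that depends on their blocks. Its moments are the densities of small subgraphs. The method of moments estimates these densities and solves for the parameters (Bickel et al., 2011).

Before any such estimation comes the question of *identifiability*: which subgraph densities determine a model with $q$ blocks?

There are two natural ways to measure a subgraph. Its number of *edges* is its degree as a polynomial in the adjacency matrix, and governs the sample complexity when the signal is weak. Its number of *nodes* is the size of the network that has to be observed. Allman et al. (2011) ask for the smallest network whose distribution determines the model. We study both measures, for *all* parameter values.

Much is known under non-degeneracy assumptions. Allman et al. (2011) treat generic parameters, and Celisse et al. (2012) show that $2q$ nodes suffice when the blocks have distinct expected degrees. These assumptions exclude, for example, models in which all nodes have the same expected degree. Without assumptions, Lovász and Sós (2008) proved that $(10q)^q+q$ nodes suffice. Lovász (2012) reduced this to $4(2q+3)^8$, and Grzesik, Král' and Pikhurko (2024) to $4q^2-q$. The last result gives $O(q^4)$ edges.

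The works closest to ours are Grzesik et al. (2024) and Hordan et al. (2026). The former use auxiliary nodes to force groups of nodes into distinct blocks, and then test the parameters with polynomials. We follow the same outline. The latter study permutation-invariant polynomials on weighted graphs, which corresponds to the case where both models are known to have $q$ equal blocks. They place the degree needed for separation between $\Omega(q^2)$ and $O(q^3)$. We use their power-sum row test and adapt their lower-bound example.

We proceed as follows. First, we prove that moments of quadratic degree determine every block model. Second, we show that this degree is optimal up to a constant factor. Finally, we bound the number of nodes, by showing that weighted graphs are separated by invariants of degree $O(\sqrt q\log q)$ in each variable.

## 2. Preliminaries and main results

Throughout, $q\ge2$, $[q]=\{1,\dots,q\}$, and logarithms are to base 2. Graphs are simple unless they are called multigraphs.

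A *graphon* is a symmetric Borel function $W:[0,1]^2\to[0,1]$. The *density* of a graph $H$ in $W$ is
$$t(H,W)=\int\prod_{uv\in E(H)}W(z_u,z_v)\,dz .$$
The densities of graphs with at most $n$ nodes carry the same information as the distribution of the $n$-node random graph sampled from $W$.

**Definition 1.** A *$q$-block model* is a pair $\theta=(\pi,B)$, where $\pi\in\mathbb R^q$ is a positive probability vector and the *connectivity matrix* $B\in[0,1]^{q\times q}$ is symmetric with distinct rows. The model is *balanced* if $\pi$ is uniform.

Blocks with equal rows can be merged, so requiring distinct rows loses nothing. We identify $\theta$ with any graphon that equals $B_{ij}$ almost everywhere on $J_i\times J_j$, for a partition of $[0,1]$ into sets $J_i$ of measures $\pi_i$.

For $\sigma\in S_q$ write $B^\sigma_{ij}=B_{\sigma(i)\sigma(j)}$ and $\pi^\sigma_i=\pi_{\sigma(i)}$. The *relabeling* $(\pi^\sigma,B^\sigma)$ is regarded as the same model.

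**Definition 2.** Two graphons *agree* on a family of graphs if each graph in the family has the same density in both. The family *determines* $\theta$ if every graphon that agrees with $\theta$ on it is the model $\theta$.

Our first result bounds the number of edges.

**Theorem 1.** *Every $q$-block model is determined by the graphs with at most $72q^2$ edges.*

Only the constant can be improved, even for balanced models.

**Theorem 2.** *For every $q\ge7$ there are two different balanced $q$-block models that agree on all graphs with fewer than $q^2/4-4$ edges, and on all graphs with fewer than $q$ nodes.*

The graphs in the proof of Theorem 1 may have quadratically many nodes. A different construction uses far fewer.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $\theta=(\pi,B)$ be a $q$-block model, and let $s$ be the number of distinct entries of $\pi$.*

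*(a) Every graphon that agrees with $\theta$ on the graphs with at most $Cq^{5/4}\sqrt{\log q}$ nodes is a $q$-block model with connectivity matrix $B$, up to relabeling.*

*(b) The model $\theta$ is determined by the graphs whose number of nodes is at most*
$$Cq\Big(q^{1/4}\sqrt{\log q}+\min\{s,\sqrt q\log q\}\Big).$$

Thus the exponent $5/4$ holds for the whole model whenever $s\le q^{1/4}$, and in particular for balanced models. We do not have a matching lower bound for Theorem 3.

## 3. Identifiability from moments of quadratic degree

The idea behind Theorem 1 is to build a polynomial that is nonzero at just one relabeling of the two competing models. Summed over all labelings, it becomes a linear combination of densities that tells the models apart. There are four steps:

1. We show that the competing graphon has exactly $q$ blocks.
2. We isolate one labeled matrix with a polynomial of degree $O(q^2)$.
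3. We isolate one vector of block sizes at a further cost of $O(q^2)$.
4. We express the result through densities of simple graphs.

### 3.1 Proof of Theorem 1

**Part (i).** Two points $z,z'$ are *twins* in $W$ if $W(z,\cdot)=W(z',\cdot)$ almost everywhere. Given a list $\mathcal S=(S_1,\dots,S_r)$ of subsets of $[r-1]$, define
$$D_y(z)=\det\Big(\prod_{k\in S_a}W(z_i,y_k)\Big)_{a,i\in[r]},\qquad y\in[0,1]^{r-1},\ z\in[0,1]^r. \tag{1}$$
Each term of this determinant contains each factor $W(z_i,y_k)$ at most once. Part (a) below is the rank argument for Hadamard extensions; see Gordon and Schulman (2022).

**Lemma 1.** *(a) If $z$ contains no pair of twins, then for some $\mathcal S$ we have $D_y(z)\ne0$ on a set of $y$ of positive measure.*

*(b) A graphon that agrees with a $q$-block model on all bipartite graphs with at most $4q+2$ nodes is a $q$-block model.*

*Proof.* (a) Let $u(y)=(W(z_i,y))_{i\in[r]}$. Let $V_k\subseteq\mathbb R^r$ be spanned by the entrywise products of subsets of $u(y_1),\dots,u(y_k)$, including the empty product.

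Suppose $u(y)V_k\subseteq V_k$ for almost every $y$. These vectors $u(y)$ separate the $r$ coordinates, so they generate $\mathbb R^r$ as a unital algebra, and $V_k=\mathbb R^r$. Hence, while $V_k\ne\mathbb R^r$, the choices of $y_{k+1}$ that increase the dimension have positive measure. By Fubini's theorem, $V_{r-1}=\mathbb R^r$ on a set of positive measure. Since there are finitely many lists $\mathcal S$, one of them works.

(b) Consider
$$Q_r(W)=\sum_{\mathcal S}\iint\Big(\int D_y(z)D_{y'}(z)\,dz\Big)^2dy\,dy'.$$
This is a linear combination of densities of bipartite graphs with $4r-2$ nodes. Each summand is the squared Hilbert–Schmidt norm of $DD^*$, where $D$ is viewed as an integral operator. It therefore vanishes exactly when $D=0$ almost everywhere.

By (a), $Q_r(W)=0$ exactly when almost every $r$-tuple contains twins. This holds exactly when the distribution of $W(z,\cdot)$ in $L^2$ is supported on fewer than $r$ points. By symmetry of $W$, that means $W$ is a block model with fewer than $r$ blocks. So the conditions $Q_{q+1}=0\ne Q_q$ characterize $q$-block models. ∎

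**Part (ii).** We construct polynomials one factor at a time. At each moment, the *survivors* are the candidates at which the current product is nonzero. There will always be at least one survivor.

Suppose a variable $x$ takes $d$ values on the survivors, and $v_0$ is a least frequent one. To *read* $x$ is to multiply by $\prod_{v\ne v_0}(x-v)$, the product being over the other values. This costs degree $d-1$, makes $x$ constant, and divides the number of survivors by at least $d$.

**Lemma 2.** *Suppose there are initially at most $b^k$ survivors, where $b\geq 2$, and each variable takes at most $b$ values when it is read. Then all reads together cost degree at most $bk$.*

*Proof.* By concavity, $d-1\le(b-1)\log_b d$ for $1\le d\le b$. The product of the numbers $d$ over all reads is at most $b^k$. ∎

An entry of a relabeled matrix may take order $q^2$ values, so reading entries directly is too expensive. We first fix the multiset of values in a row, and pay for this with the resulting refinement of the index set.

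**Proposition 1.** *Let $A,A'$ be real symmetric $q\times q$ matrices. Some polynomial $F$ of degree at most $13q^2$ is nonzero at exactly one matrix in $\{A^\sigma,A'^\sigma:\sigma\in S_q\}$.*

*Proof.* A candidate consists of a *source*, $A$ or $A'$, and a permutation $\sigma$. There are $2\,q!\le q^q$ candidates.

We maintain a partition of $[q]$ into *cells*, starting with one cell. For each cell $X$, the set $\sigma(X)$ will be the same for all survivors with a given source. Let $\Phi$ be the number of unordered pairs of indices in a common cell, so that initially $\Phi\le q^2/2$.

While some entry is nonconstant on the survivors, choose cells $X,Y$ with $|X|\le|Y|$, possibly equal, such that $X\times Y$ contains such an entry. The *row type* of $i\in X$ is the multiset $\{x_{ij}:j\in Y\}$. The number of rows of each type depends only on the source.

Let $\tau$ be a row type with $g$ distinct values, and put
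$$\varphi_{\tau,i}(x)=\sum_{k=1}^{2g}\Big(\sum_{j\in Y}x_{ij}^k-\sum_{v\in\tau}v^k\Big)^2 .$$
This polynomial has degree $4g$ and vanishes exactly when row $i$ has type $\tau$. Indeed, let $P$ be the monic polynomial whose roots are the $g$ values. Equality of the power sums gives $\sum_jP(x_{ij})^2=0$, so the row uses only these values. The power sums then determine their multiplicities.

To *select* $\tau$, take a survivor with as few rows of type $\tau$ as possible, let $X'\subseteq X$ be the set of those rows, and multiply by
$$\prod_{i\in X\setminus X'}\varphi_{\tau,i}.$$
This costs at most $4g|X|$. The new survivors are those whose rows of type $\tau$ are exactly $X'$.

If both sources survive and have different counts of some type, we select that type and begin the step again. This eliminates a source, so it happens at most once, at cost at most $4q^2$.

Otherwise all survivors have the same type counts. If there is only one type, we read all of $X\times Y$. If there are several, we do the following:

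- select a type $\tau$ that occurs $\mu$ times, where $1\le\mu\le|X|/2$;
- read all of $X'\times Y$;
- split $X$ into $X'$ and $X\setminus X'$, and split $Y$ according to the multisets $\{x_{ij}:i\in X'\}$, $j\in Y$.

When $X=Y$ we take the common refinement. The property of the cells persists. For a given source, $\sigma(X')$ is the set of all rows in $\sigma(X)$ that have type $\tau$ on $\sigma(Y)$, and this set determines the splitting of $\sigma(Y)$.

We claim that such a step decreases $\Phi$ by at least $g|X|/4$. If $\mu\ge g/2$, splitting $X$ separates $\mu(|X|-\mu)\ge g|X|/4$ pairs.

If $\mu<g/2$, let $Y_0$ be a largest class of columns with a common multiset on $X'$. A row in $X'$ takes at most $\mu$ values on $Y_0$ but $g$ values on $Y$. Hence $|Y\setminus Y_0|>g/2$. Splitting $Y$ then separates at least $|Y|\,|Y\setminus Y_0|/2\ge g|X|/4$ pairs, proving the claim.

These selections therefore cost at most $16\cdot q^2/2=8q^2$ in total. Every entry that is read lies in a row of known type, so it takes at most $q$ values. By Lemma 2 the reads cost at most $q^2$.

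Each step eliminates a source, refines the partition, or makes a new entry constant. So the process ends with all entries constant, at total degree at most $4q^2+8q^2+q^2$. ∎

**Part (iii).** Once the matrix is labeled, we can measure $\pi_i$ by testing whether a fresh node has row $i$. Such a test may need degree of order $q$. The next lemma shows that the rows with expensive tests span a space of small dimension, so that few of their weights have to be read. Its use of partitions into independent sets follows proofs of Segre's regularity bound (Nagel and Trok, 2020).

Let $A$ be a symmetric matrix with distinct rows $A_1,\dots,A_q$, and let $G=\{\sigma:A^\sigma=A\}$. Put $v_i=(1,A_i)$, and let $\operatorname{rk}S$ be the dimension of the span of $\{v_i:i\in S\}$. The vectors $v_i$ are pairwise independent. The group $G$ permutes them by linear maps, namely by permutations of coordinates.

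**Lemma 3.** *The set $[q]$ has a partition into $G$-invariant layers with the following property. For each layer $L$ and each $i\in L$, there is a polynomial $p_i$ such that*
$$p_i(A_j)=\delta_{ij}\quad(j\in[q]),\qquad \deg p_i\le\frac{5q}{\operatorname{rk}L}.$$

*Proof.* Call a set $T$ closed if its span contains no $v_i$ with $i\notin T$. Start from the closed set $T_0=\emptyset$. Given a closed set $T_{l-1}\ne[q]$, define
$$\rho_l=\max_{S\supsetneq T_{l-1}}\frac{|S|-|T_{l-1}|}{\operatorname{rk}S-\operatorname{rk}T_{l-1}}\ge1 .$$
On supersets $S$ of $T_{l-1}$, the function
$$|S|-|T_{l-1}|-\rho_l(\operatorname{rk}S-\operatorname{rk}T_{l-1})$$
is nonpositive and supermodular. Its zeros are therefore closed under union. Let $T_l$ be the largest zero. It is closed and $G$-invariant, and nonpositivity gives $\rho_{l+1}\le\rho_l$.

The layers are $L_l=T_l\setminus T_{l-1}$. They satisfy
$$\operatorname{rk}L_l\le\operatorname{rk}T_l=\sum_{k\le l}\frac{|L_k|}{\rho_k}\le\frac q{\rho_l}. \tag{2}$$

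The Rado–Horn theorem (Horn, 1955) states that a finite family of vectors splits into $k$ independent sets if every subfamily $S$ satisfies $|S|\le k\operatorname{rk}S$. For $S$ disjoint from $T_{l-1}$ we have
$$|S|\le\rho_l\big(\operatorname{rk}(S\cup T_{l-1})-\operatorname{rk}T_{l-1}\big)\le\rho_l\operatorname{rk}S.$$
So $[q]\setminus T_{l-1}$ splits into $\lceil\rho_l\rceil$ independent sets.

Fix $i\in L_l$ and remove it from its independent set. Suppose one of the sets now spans $v_i$. The expansion of $v_i$ then has at least two nonzero coefficients. Splitting off one vector with a nonzero coefficient leaves two sets, neither of which spans $v_i$.

Including $T_{l-1}$, we have covered $[q]\setminus\{i\}$ by at most $2\lceil\rho_l\rceil+1\le5\rho_l$ sets whose spans avoid $v_i$. For each set take a linear form that vanishes on it and equals $1$ at $v_i$. Their product is $p_i$, and (2) bounds its degree. ∎

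**Proposition 2.** *For any $\pi,\pi'\in\mathbb R^q$, some polynomial $F'$ is nonzero at exactly one vector in $\{\pi^\sigma,\pi'^\sigma:\sigma\in G\}$ and satisfies*
$$\sum_i\deg(p_i)\,\deg_i(F')\le10q^2,$$
*where $\deg_i$ denotes the degree in the $i$-th variable.*

*Proof.* Treat the layers one at a time. For a layer $L$, regard the distinct restrictions to $L$ of the surviving vectors as the candidates, and read the coordinates in $L$. Each coordinate takes at most $2|L|$ values.

An element of $G$ is determined on $L$ by the images of a basis chosen from $L$. There are thus at most $2|L|^{\operatorname{rk}L}\le(2|L|)^{\operatorname{rk}L}$ candidates. By Lemma 2, the reads have total degree at most $2|L|\operatorname{rk}L$. By Lemma 3, they contribute at most $10q|L|$ to the sum. Summing over the layers gives the claim. ∎

**Part (iv).** Let a graphon agree with $\theta=(\pi,B)$ on all graphs with at most $72q^2$ edges. The graphs in Lemma 1(b) have at most $(2q+1)^2$ edges, so this graphon is a $q$-block model $\theta'=(\pi',B')$.

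Let $\Pi=\operatorname{diag}(\pi)$ and $A=B\Pi B\Pi B$, and define $A'$ from $\theta'$ in the same way. Then
$$\Pi^{1/2}A\Pi^{1/2}=\big(\Pi^{1/2}B\Pi^{1/2}\big)^3 .$$
So $A$ has the same kernel as $B$, and hence has distinct rows. Moreover, $(\pi,A)$ determines $B$, because symmetric cube roots are unique.

For a multigraph $H$, with loops allowed, consider
$$\sum_{z:V(H)\to[q]}\ \prod_{u\in V(H)}\pi_{z_u}\prod_{uv\in E(H)}A_{z_uz_v}. \tag{3}$$
This is the density in $\theta$ of the simple graph obtained by subdividing every edge of $H$ twice. So the two models give the same value to (3) whenever $H$ has at most $24q^2$ edges.

Let $d(i,j)=\sum_k\pi_k(A_{ik}-A_{jk})^2$. For $z\in[q]^q$ put
$$\omega(z)=\prod_i\pi_{z_i}\prod_{i<j}d(z_i,z_j).$$
This equals a positive constant when $z$ is a permutation, and vanishes otherwise.

Take $F$ from Proposition 1, and let $A_0$ be the matrix that it isolates. The sum $\sum_z\omega(z)F\big((A_{z_iz_j})_{i,j}\big)$ is a linear combination of expressions (3) with at most $14q^2$ edges. It is nonzero exactly when $A_0$ is a relabeling of $A$. It takes the same value for both models and is nonzero for at least one. We may therefore relabel both models so that $A=A'=A_0$.

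Take $p_i$ and $F'$ for this matrix, and set
$$w_i(z)=\sum_k\pi_k\,p_i(A_{kz_1},\dots,A_{kz_q}).$$
For $z=\sigma\in G$ we have $w_i(z)=\pi_{\sigma(i)}$. Consequently,
$$\sum_z\omega(z)\,F\big((A_{z_iz_j})_{i,j}\big)\,F'\big(w_1(z),\dots,w_q(z)\big)$$
is a nonzero multiple of $\sum_{\sigma\in G}F'(\pi^\sigma)$.

Using a fresh node for each factor $w_i$, this expands into expressions (3) with at most $q^2+13q^2+10q^2$ edges. So it takes the same value for both models, and again it is nonzero for at least one. The vector isolated by $F'$ therefore lies in the $G$-orbits of both $\pi$ and $\pi'$. Thus $\theta'$ is a relabeling of $\theta$. ∎

### 3.2 Example: testing with a weak signal

Let $\theta\ne\theta'$ be $q$-block models. Let $D$ be the least number of edges of a graph on which they disagree. Replace each connection probability $p$ by $\frac12+\varepsilon(p-\frac12)$, and observe independent graphs on a fixed number $n\ge2D$ of nodes.

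The probability of an adjacency matrix $X$ is
$$2^{-\binom n2}\sum_{H\subseteq K_n}(2\varepsilon)^{|E(H)|}\,t\big(H,W-\tfrac12\big)\prod_{e\in E(H)}(2X_e-1),$$
where $W$ is the original graphon and $H$ ranges over spanning subgraphs. Centered and ordinary densities are related by a triangular transformation. So the two distributions first differ at order $\varepsilon^D$, and their squared Hellinger distance has order $\varepsilon^{2D}$.

Distinguishing the two models therefore takes $\Theta(\varepsilon^{-2D})$ samples as $\varepsilon\to0$. The same relation between degree and sample complexity appears in orbit recovery (Bandeira et al., 2023). By Theorems 1 and 2, the worst-case exponent for block models is $\Theta(q^2)$.

## 4. A lower bound on the degree

We adapt the two rotating polygons of Hordan et al. (2026) to block models.

*Proof of Theorem 2.* Write $q=a+b$ with $a,b\ge3$ coprime and $|a-b|\le4$. One may take $(q\pm1)/2$ for odd $q$, $q/2\pm1$ when $4\mid q$, and $q/2\pm2$ otherwise. Then $ab\ge q^2/4-4$.

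Index $q$ equal blocks by $\mathbb Z_a\sqcup\mathbb Z_b$. Let $U$ be the symmetric matrix that vanishes within each of the two parts and satisfies
$$U_{ij}=\cos\Big(\frac{2\pi i}a+\frac{2\pi j}b+\vartheta\Big),\qquad i\in\mathbb Z_a,\ j\in\mathbb Z_b .$$
Put $B_{ij}=(1+U_{ij})/2$. The rows are distinct because $a,b\ge3$. The choices $\vartheta=0$ and $\vartheta=\pi/(ab)$ give different models, since only the first has an entry equal to $1$.

A density in $B$ is a linear combination of densities of subgraphs in $U$. To compute a density in $U$, assign each node to one of the two parts and expand each cosine into two exponentials. Each resulting term assigns a sign $\eta_e$ to every edge, and depends on $\vartheta$ only through the frequency $\sum_e\eta_e$.

Now sum over the blocks. The term vanishes unless the signs at each $\mathbb Z_a$-node sum to a multiple of $a$, and those at each $\mathbb Z_b$-node sum to a multiple of $b$.

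If the term depends on $\vartheta$, then $\sum_e\eta_e$ is a nonzero multiple of $ab$, so the graph has at least $ab$ edges. Also, some $\mathbb Z_a$-node has at least $a$ neighbors in the other part, and some $\mathbb Z_b$-node has at least $b$. So the graph has at least $q$ nodes. ∎

## 5. Identifiability from few nodes

If a graph contains $\alpha$ nodes from each block, it can use about $\alpha^2$ edges between each pair of blocks. The number of nodes is therefore governed by the degree in each individual variable. The first proposition makes this precise. Grzesik et al. (2024, Lemma 5) force such groups of nodes using $2q(q-1)$ auxiliary nodes; we need only $O(q\log q)$.

**Proposition 3.** *Let $\alpha\geq 2$ be even, and let two $q$-block models agree on all graphs with at most $(2\alpha+\lceil\log q\rceil+3)q$ nodes. Let $F(\pi,B)$ be a polynomial of degree at most $\binom\alpha2$ in each $B_{ij}$, $i\le j$, and at most $\alpha$ in each $\pi_i$. Then $\sum_{\sigma\in S_q}F(\pi^\sigma,B^\sigma)$ is the same for both models.*

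An *array* $x$ consists of real *entries* $x_{ij}=x_{ji}$ and real *weights* $x_i$, for $i,j\in[q]$. We call both kinds of coordinates *variables*. The group $S_q$ acts on arrays by relabeling.

**Proposition 4.** *Let $Z_1,Z_2$ be different orbits of arrays, and suppose that the weights in $Z_1$ take $s$ distinct values. There is a polynomial $F$ that vanishes identically on exactly one of $Z_1,Z_2$, has degree $O(\sqrt q\log q)$ in every variable, and has degree at most $s$ in every weight.*

*Proof of Theorem 3.* By Lemma 1(b), the competing graphon is a $q$-block model.

For (b), suppose that it differs from $\theta$, and apply Proposition 4 to the orbits of the two models. The sum of $F^2$ over all relabelings is positive for one model and zero for the other. This contradicts Proposition 3 for a suitable even
$$\alpha=O\big(q^{1/4}\sqrt{\log q}+\min\{s,\sqrt q\log q\}\big).$$

For (a), apply Proposition 4 to the two connectivity matrices with all weights set to zero. Substitute zero for the weights in $F$, and argue in the same way. ∎

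Here we cannot isolate a single labeling, as we did in Proposition 1. Consider a star with $q-1$ distinct edge values. A polynomial that isolates one ordering of these values has nonzero antisymmetrization, so it has degree at least $q-2$ in some variable. The proof of Proposition 4 will therefore leave interchangeable parts of the array unlabeled.

### 5.1 Proof of Proposition 3

It suffices to treat a monomial $F=\prod_i\pi_i^{k_i}\prod_{i\le j}B_{ij}^{k_{ij}}$.

In a $q$-block model, the determinant (1) with $r=q$ depends only on the blocks of its arguments, and is alternating in $z$. Hence $D_y(z)=c_y\operatorname{sgn}(z)$ when $z$ is a permutation of the blocks, and $D_y(z)=0$ otherwise. By Lemma 1(a), we can fix $\mathcal S$ so that $\gamma=\mathbb E_y[c_y^\alpha]$ is positive in the first model.

Given $\alpha$ disjoint $q$-tuples of nodes, we *test* them by adding $q-1$ fresh nodes $y$ and multiplying by the $\alpha$ corresponding determinants $D_y$. A test creates no parallel edges.

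Take $\alpha q$ nodes $z_i^l$, with $l\in\mathbb Z_\alpha$ and $i\in[q]$, and test the tuples $z^1,\dots,z^\alpha$. Give the indices $i$ distinct binary codes of length $\lceil\log q\rceil$. For each binary digit, test $\alpha$ hybrid tuples. The $l$-th hybrid uses $z_i^l$ when that digit of $i$ is $0$, and $z_i^{l+1}$ when it is $1$.

The product of these tests vanishes unless all the tested tuples are permutations of the blocks. In that case the position of any block has the same binary code in $z^l$ and in $z^{l+1}$. So all the $z^l$ equal a single permutation $\sigma$. As $\alpha$ is even, each test then contributes a factor $\gamma$ after averaging over its fresh nodes.

Add $k_{ij}$ distinct edges between the nodes with indices $i$ and $j$. This is possible also for $i=j$, and contributes $\prod(B_{ij}^\sigma)^{k_{ij}}$.

Finally, for $l=1,\dots,\alpha$, form a tuple from $z^l$ by replacing position $i$ with a fresh node whenever $k_i\ge l$. Test these $\alpha$ tuples twice, so that the signs cancel. The fresh nodes in each tuple must occupy the missing blocks, in any order. Averaging over them contributes $\gamma^2\prod_i(\pi_i^\sigma)^{k_i}\prod_ln_l!$, where $n_l=|\{i:k_i\ge l\}|$.

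After dividing by $\prod_l n_l!$, we have expressed
$$\Big(\prod_i\pi_i\Big)^\alpha\gamma^{\lceil\log q\rceil+3}\sum_{\sigma\in S_q}F(\pi^\sigma,B^\sigma)$$
as a linear combination of densities within the stated node bound, with coefficients that are the same for both models. Taking $F=1$ shows that the prefactor is the same positive number in both. We can therefore cancel it. ∎

### 5.2 Proof of Proposition 4

Suppose the two orbits have different multisets of entries, or different multisets of weights. Then an elementary symmetric polynomial minus a constant serves as $F$. We therefore assume that both multisets are constant on $Z=Z_1\cup Z_2$. Put $m=\lceil\sqrt q\,\rceil$ and $\Delta=2m$.

We use the following observation repeatedly. Let $O$ be a set of variables in which the value $v$ occurs exactly $k$ times, in every array under consideration. For $L\subseteq O$ of size $k$, the multilinear polynomial
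$$\prod_{e\in O\setminus L}(x_e-v) \tag{4}$$
is nonzero exactly when $\{e\in O:x_e=v\}=L$. If the entire multiset of values on $O$ is fixed, then (4) takes only one nonzero value. In that case every function of the set $\{e\in O:x_e=v\}$ is a multilinear polynomial in the variables of $O$.

The proof has five parts. We choose $O(\sqrt q)$ anchor indices, fix the values seen from them, introduce a basic restriction step, split the other indices into components, and finally compare the components.

**Part (i): choosing anchors.** This is a variant of Zemlyachenko's degree reduction for graph isomorphism; see Babai (1981).

Let $u_a=(x_{ia})_{i\in[q]}$ denote column $a$ of $x$. Let $V_a\subseteq\mathbb R^q$ be spanned by the entrywise products $u_1^{k_1}\cdots u_a^{k_a}$ with all $0\le k_j\le m$.

Call column $a$ *light* if $u_aV_a\subseteq V_a$, and *heavy* otherwise. A light column also preserves all later spaces $V_t$. Consequently, $V_t$ contains every function of the light columns among $u_1,\dots,u_t$. The *cells at stage $t$* are the classes of indices on which all these light columns agree.

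Call $x$ *$t$-admissible* if, for every $a\le t$, at least one of the following holds:

- column $a$ is heavy;
- on some cell at stage $a-1$, column $a$ differs from every constant in more than $\Delta$ places.

We claim that admissibility forces $t\le2m$. Build $V_a$ from $V_{a-1}$ by allowing one more power of $u_a$ at a time. If some power adds no dimension, the space is already invariant under $u_a$. So a heavy column adds at least $m$ dimensions, and there are at most $q/m\le m$ heavy columns.

For light columns, consider $\Psi=\sum_C\max(|C|-m,0)\le q$, where the sum is over cells. Refinement never increases $\Psi$. An admissible light column splits some cell $C$ into parts of size less than $|C|-\Delta$. This decreases $\Psi$ by at least $m$, whether zero, one or several of the parts have size above $m$. So there are at most $m$ light columns, and the claim follows.

Let $t$ be maximal such that some $x^\circ\in Z$ is $t$-admissible, and call $1,\dots,t$ the *anchors*. The *profile* of an index $i\in[q]$ is $(x_{i1},\dots,x_{it})$. Let $\mathcal M$ be the multiset of profiles of $x^\circ$.

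Admissibility depends only on this multiset. Any non-anchor can be moved to position $t+1$, so maximality gives:

$(\ast)$ *In every $x\in Z$ with profile multiset $\mathcal M$, every non-anchor column is constant on each cell at stage $t$, apart from at most $\Delta$ exceptions in that cell.*

**Part (ii): fixing the profiles.** We need a standard interpolation fact, whose proof is in the appendix.

**Lemma 4.** *Suppose that finitely many $\{0,1\}$-valued functions jointly take at most $N$ values. Then every function of their joint value is a polynomial in them of degree at most $\log N$.*

Put $N=2q^t$. The profile multiset of an array in $Z$ is determined by its orbit and by the original indices placed at the anchors. So it takes at most $N$ values.

First consider the indicators that a value $v$ occurs exactly $c$ times in anchor column $a$. By (4), applied to the set of all entries, they are multilinear on $Z$. Lemma 4 then gives the indicator that every anchor column has the same multiset as in $x^\circ$. It has degree at most $\log N$ in each entry.

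On the survivors, we can now apply (4) within each anchor column. The indicator that a profile $p$ occurs exactly $c$ times is a function of the $t$ sets $\{i:x_{ia}=p_a\}$. An entry lies in at most two columns, so this indicator has degree at most $2$ in each entry. Lemma 4 now gives the indicator of $\mathcal M$, at a further cost of $2\log N$ per entry.

Finally, for each $i$, multiply by the indicator that the light coordinates of its profile equal those of $i$ in $x^\circ$. By Part (i), on the profiles in $\mathcal M$ this is a polynomial of degree at most $m$ in each coordinate. The cost is at most $2m$ per entry.

All survivors now have the same cells. Let $K_0$ be the group of permutations that fix every anchor and preserve every cell. The survivors form at most $N$ orbits of $K_0$. Indeed, two survivors from the same $Z_j$, with the same original indices at the anchors, differ by an element of $K_0$.

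**Part (iii): pinning.** From now on we maintain a group $K\le K_0$ that preserves the set of survivors, starting with $K=K_0$. Let $M\le N$ be its number of orbits on that set. It suffices to reach $M=1$, since a single $K$-orbit lies in just one of $Z_1,Z_2$.

Let $O$ be a $K$-invariant set of variables in which $v$ occurs equally often in all survivors. The *outcome* of a survivor $x$ is $\{e\in O:x_e=v\}$. To *pin $v$ on $O$* is to choose an outcome $L$, multiply by (4), and replace $K$ by the stabilizer of $L$. The variables in $L$ are then called *pinned*.

Each old orbit of survivors leaves at most one new orbit. There are two cases.

- If the outcomes are not all equivalent under $K$, we choose $L$ from the class of outcomes shared by the fewest orbits. Then $M$ at least halves, and we call the pin *decisive*.
- Otherwise we may choose any outcome, and every orbit retains a survivor.

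There are at most $\log N$ decisive pins.

Suppose two survivors have different counts of some value $v$ on a $K$-orbit of variables. Pinning $v$ on all entries, or on all weights, is then allowed and decisive. To *equalize* is to repeat this until all survivors have the same multiset on each $K$-orbit of variables. All equalizations together cost at most $\log N$ per variable.

**Part (iv): splitting into components.** Remove the anchors from their cells, and equalize. For a non-anchor $i$ and a cell $D$ with $|D|>2\Delta$, let $r(i,D)$ be the majority value of row $i$ on $D$. By $(\ast)$ it has at most $\Delta$ exceptions.

For cells $C,D$ with $|C|\le|D|$, call a value *frequent* if it occurs at least $|C|/2$ times in the submatrix $C\times D$. This does not depend on the survivor. For $i\in C$ and $j\in D$, the values $r(i,D)$ and $r(j,C)$ are frequent whenever they are defined.

There are at most $4\Delta+2$ frequent values. This is clear if $|D|\le2\Delta$. Otherwise, take $k$ rows in $C$ with different majority values on $D$. Some column in $D$ shows at least $k/2$ of these values. By $(\ast)$ it takes at most $\Delta+1$ values on $C$, so $k\le2\Delta+2$. All other values occur at most $\Delta|C|$ times in total, so at most $2\Delta$ of them are frequent.

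For each pair of cells, pin every frequent value on the entries of $C\times D$. This costs at most $4\Delta+2$ per entry. Let $K_1$ be the resulting group. All survivors now agree on the values $r(i,D)$ and on where they occur, and $r(\cdot,D)$ is constant on $K_1$-orbits.

We define a graph $\Lambda$ on the non-anchors. Let $X\subseteq C$ and $Y\subseteq D$ be $K_1$-orbits of indices with $|X|\le|Y|$, where $C,D$ are now arbitrary cells.

- If $|Y|\le2\Delta$, join all pairs of distinct indices $i\in X$, $j\in Y$.
- Otherwise, join them exactly when $x_{ij}\ne r(i,D)$.

If $|X|>2\Delta$, then $r(i,D)=r(j,C)$. For otherwise each entry of $X\times Y$ would be an exception in its row or its column, giving $|X||Y|\le\Delta(|X|+|Y|)\le2\Delta|Y|$.

It follows that $\Lambda$ is well defined, is the same for all survivors, and is $K_1$-invariant. Moreover, *every vertex has at most $2\Delta$ neighbors in each $K_1$-orbit*.

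A variable *belongs to* a connected component $\Gamma$ of $\Lambda$ if it has an index in $\Gamma$ and all its indices lie in $\Gamma$ or are anchors. An entry joining two different components is a *cross entry*. Its value is the same for all survivors, and depends only on the $K_1$-orbits of its two indices.

Every set on which we pin will be one of the following: all entries, all weights, the entries between two cells, or a set with no cross entries. The current group $K\le K_1$ therefore always has this property:

*Gluing.* A permutation that fixes the anchors, and agrees on each component with some element of $K$, belongs to $K$.

Indeed, such a permutation preserves the cells and the values of the cross entries. On the variables of each component it acts as an element of $K$. So it preserves every outcome chosen so far.

We also need to limit the group induced on a component $\Gamma$ by its stabilizer in $K_1$. As in Luks (1982), fix the vertices of $\Gamma$ in an order in which each vertex after the first has an earlier neighbor. The first vertex has at most $q$ possible images. Each later vertex has at most $2\Delta$, once the earlier ones are fixed. So the order of the group is an integer at most $q$, times a product of integers at most $2\Delta$.

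By Bertrand's postulate there are primes in $(2\Delta,4\Delta]$ and in $(4\Delta,8\Delta]$, and their product exceeds $q$. Hence $k!/2$ does not divide the order of this group for any $k\ge8\Delta$. This allows us to apply the next lemma, which is proved in the appendix.

**Lemma 5.** *Let $J$ be a permutation group on $n$ points, and let $\kappa\ge7$. Suppose that $k!/2$ does not divide $|J|$ for any $k\ge\kappa$. Along any decreasing sequence of subgroups of $J$, the orbit of a given point shrinks at most $(\kappa+\log n)\log n$ times.*

For a variable belonging to $\Gamma$, define its *local orbit* as its orbit under the stabilizer of $\Gamma$ in $K$. There are at most $2q^2$ variables. By Lemma 5, each local orbit shrinks $O(\sqrt q\log q)$ times during the rest of the construction.

**Part (v): comparing components.** We work in phases. A phase begins after equalizing, provided that $M>1$, and ends at the next decisive pin. So there are at most $\log N$ phases.

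Let $K^\circ$ be the group at the start of a phase. The *type* of a component in a survivor is the $K^\circ$-equivalence class of that component together with the values of its variables.

Two survivors with the same number of components of each type are $K^\circ$-equivalent. This follows from gluing, because the survivors agree on cross entries and, after equalizing, on variables that involve only anchors.

Since $M>1$, there are survivors $x,x'$ and a type that occurs more often in $x$ than in $x'$. Fix a component $\Gamma$ of this type in $x$, and repeat the following *round* until a decisive pin occurs:

1. Equalize, and list the $K$-orbits of variables that contain an unpinned variable of $\Gamma$.
2. For each listed orbit $O$, choose such a variable $e$ and pin the value $x_e$ on $O$. When the pin is not decisive, choose the outcome of $x$.

*A decisive pin must occur.* Suppose not. Then eventually all variables of $\Gamma$ are pinned, while both $x$ and some $K^\circ$-translate $x''$ of $x'$ survive.

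Let $\Gamma'$ be another component with the same type as $\Gamma$ in $x$. By gluing, some element of $K^\circ$ exchanges $\Gamma$ and $\Gamma'$ and fixes $x$. This element preserves all the outcomes chosen during the phase, so it remains in $K$. Hence all variables of $\Gamma'$ are pinned too.

Thus $x''$ agrees with $x$ on every component that has this type in $x$. The type then occurs at least as often in $x''$, and so in $x'$, as it does in $x$. This is a contradiction.

*Degree of each variable.* Let $e$ belong to a component $\Gamma'$. Apart from equalizing, a round adds at most one to the degree in $e$. It does so only if $e$ is unpinned and $\Gamma'$ is $K$-equivalent to $\Gamma$ when the orbits are listed.

Suppose that the round finishes with $e$ still unpinned and $\Gamma'$ still equivalent to $\Gamma$. Let $O$ be the listed orbit containing $e$. The variables of $O$ that belong to $\Gamma'$ formed the local orbit of $e$.

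The outcome chosen on $O$ contains a variable of $\Gamma$ and is invariant under the new group. It therefore also contains a variable of $\Gamma'$. Since it does not contain $e$, the local orbit of $e$ has shrunk.

In every other case, this is the last round of the phase that involves $e$. So all rounds together add at most $O(\sqrt q\log q)+\log N$ to the degree in $e$.

We have reached $M=1$. Since $\log N=O(\sqrt q\log q)$, Parts (ii) to (v) give degree $O(\sqrt q\log q)$ in every variable.

The weights occur only in linear factors $x_i-v$, where $v$ is one of the $s$ weight values. Deleting repeated factors does not change the survivors, and leaves degree at most $s$ in each weight. ∎

## 6. Conclusion

We have studied how large subgraphs must be for their densities to identify a stochastic block model. Measured in edges, the answer is $\Theta(q^2)$, for arbitrary block sizes and against arbitrary graphons. This also settles the order of the worst-case exponent for testing between block models with a weak signal. Measured in nodes, $O(q^{5/4}\sqrt{\log q})$ suffice for the connectivity matrix and for balanced models, and $O(q^{3/2}\log q)$ suffice in general.

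Three questions remain. First, we have not found the optimal number of nodes, since our lower bound is only linear. Second, the constants $1/4$ and $72$ in the edge bounds are far apart. Third, our separating polynomials depend on the pair of models. It would be useful to have an explicit small family of moments of quadratic degree, together with a stable method for inverting it.

## Appendix A. Proofs

**Proof of Lemma 4.** Regard the joint values as at most $N$ points of a Boolean cube. While more than one point remains, choose a nonconstant coordinate and keep the smaller of its two sides. After at most $\log N$ steps, one point remains. It is isolated by a product of at most $\log N$ factors, each of the form $f$ or $1-f$.

Remove this point and repeat with the others. The resulting products have a triangular evaluation matrix with unit diagonal, so they span all functions on the points. ∎

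**Proof of Lemma 5.** We use Maróti (2002, Theorem 1.1), which depends on the classification of finite simple groups. It states that a primitive group $P$ of degree $d$ satisfies one of the following:

1. $(A_k)^r\le P\le S_k\wr S_r$, in product action of degree $d=\binom kl^r$, where $S_k$ acts on $l$-element subsets;
2. $P$ is one of $M_{11},M_{12},M_{23},M_{24}$, in its 4-transitive action;
3. $|P|<d^{1+\lfloor\log d\rfloor}$.

Suppose that $|P|$ divides $|J|$. In the first case $k<\kappa$, $k^r\le d$ and $r\le\log d$, so $|P|\le k^{kr}r^r\le d^{\kappa+\log d}$. The same bound holds in the other two cases, because $\kappa\ge7$.

Fix a point $e$. Choose subgroups
$$\operatorname{Stab}_J(e)=J_0<J_1<\dots<J_h=J,$$
each maximal in the next. Let $P_l$ be the primitive group induced by $J_l$ on the cosets of $J_{l-1}$, and let $d_l$ be its degree. Then $|P_l|$ divides $|J|$, and $\prod_ld_l\le n$.

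For a subgroup $R\le J$, the orbit of $e$ has size
$$\prod_{l=1}^h\,[R\cap J_l:R\cap J_{l-1}].$$
The $l$-th factor is the size of the orbit of the coset $J_{l-1}$ under the image of $R\cap J_l$ in $P_l$. So whenever $R$ decreases and the orbit of $e$ shrinks, one of these images strictly decreases, and its order at least halves. The number of such events is at most
$$\sum_l\log|P_l|\le(\kappa+\log n)\sum_l\log d_l\le(\kappa+\log n)\log n. \qquad ∎$$
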